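# How far are approximately ordered classifiers from being ordered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mania and Sra explain linear accuracy trends under distribution shift by analyzing *ordered* sets of classifiers, in which a better model is correct wherever a worse one is. Their measurements show something weaker: each pair of models violates the ordering with probability at most a small ζ. We determine the gap between these two properties. Any such set of $h$ models becomes ordered after each model's correctness is changed with probability at most $\frac{\zeta}{2}\log_2 h$. This bound is exact when $h$ is a power of two and $\zeta\le 1/(2h)$. For arbitrarily many models we find the worst case up to an additive $O(\zeta)$. We also show that pairwise statistics cannot tell whether the logarithm is present, whereas the probabilities of events defined by triplets of models determine the distance to an ordered set up to an absolute constant factor.

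## 1 Introduction

When many classifiers are evaluated on two related distributions, their accuracies often fall near a line [13]. Mania and Sra [11] trace this pattern to model dominance. Their analytical guarantees concern ordered sets of models, whose sets of correctly classified points are nested. Their empirical evidence concerns pairs: among 66 ImageNet models, a worse model is right while a better one is wrong with probability below $0.09$.

An ordered set has a simple description. Each data point has a difficulty, and each model solves the points below some difficulty level. A shift then affects the accuracies only through the distribution of difficulty. A single difficulty scale also underlies the generative model of Recht et al. [13] and the evaluation method of Prabhu et al. [12], although individual points can contradict it [9]. It is tempting to read small dominance probabilities as evidence for such a scale, which leads to two questions:

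**Q1.** *If every two models are almost ordered, how close is the whole set to being ordered?*

**Q2.** *Which measurements reveal how close a given set is?*

Both notions of order are classical in psychometrics. Ordered sets are Guttman scales [8], pairwise violations enter Loevinger's homogeneity coefficient [10], and Green [7] approximates the error of a scale from low-order frequencies. We are not aware of worst-case answers to Q1 or Q2 in that literature.

The closest mathematical work is on testing and repairing monotone sequences [3, 4, 5, 14]. Applied to classifiers, the binary search argument of Ergün et al. [5] gives the bound $\zeta\lfloor\log_2h\rfloor$ for Q1, the best we know how to extract from earlier work. We show that the exact answer is $\frac\zeta2\log_2h$, and that no repair rule chosen independently of the data distribution attains this leading constant. Our lower bounds adapt the dyadic block swaps used against monotonicity testers [2, 5]. The upper bound comes from a sharp inequality for inversions weighted by reciprocal distance.

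For Q2, the answer is the collection of triplet events that Mania and Sra introduced for another purpose, namely measuring the size of a shift. We prove that the distance from a binary sequence to the monotone sequences is within a constant factor of a cubic polynomial in its entries. Constant-factor estimation of that distance is known [1], but the bound on the degree is what allows us to average over data points using only triplets. The proof uses a one-sided estimate for the Marcinkiewicz square function [15], in the spirit of directed Poincaré inequalities [6].

## 2 Main results

Let $\mathbb P$ be a distribution on labeled points $z=(x,y)$. We assume that $\mathbb P$ has no atoms, which can always be arranged by appending to $x$ an independent uniform coordinate that the models ignore. For models $f_1,\dots,f_h$, write
$$A_i=\{z: f_i(x)=y\},\qquad \mu_i=\mathbb P(A_i),$$
and index the models so that $\mu_1\le\dots\le\mu_h$. For $i<j$, the *dominance probability* is $\zeta_{ij}=\mathbb P(A_i\setminus A_j)$. When $\mu_i=\mu_j$ it also equals $\mathbb P(A_j\setminus A_i)$, so the following is the assumption of [11].

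**Assumption 1.** $\zeta_{ij}\le\zeta$ for all $i<j$.

**Problem 1.** Under Assumption 1, determine how much the sets $A_1,\dots,A_h$ must be changed to become nested.

### 2.1 Characterizing the distance to an ordered set

**Definition 1.** A *difficulty score* is a measurable function $s$ of $z$ with values in $\{0,\dots,h\}$. It predicts that $f_i$ is correct when $s(z)<i$. Its error on $f_i$, and the *distance to an ordered set*, are
$$e_i(s)=\mathbb P\big(A_i\,\triangle\,\{s<i\}\big),\qquad D=\min_s\max_i e_i(s).$$

Every chain $B_1\subseteq\dots\subseteq B_h$ has the form $B_i=\{s<i\}$. If $y$ is a function of $x$ and there are at least two labels, every chain is also realized by an ordered set of classifiers.

**Theorem 1.** *Under Assumption 1,*
$$D\le\frac{\zeta}{2}\log_2h. \tag{1}$$
*For every $h\ge2$ and $\zeta\le1/(2h)$, there are models satisfying Assumption 1 with $D\ge\frac\zeta2\log_2h-0.044\,\zeta$. When $h$ is a power of two, these models attain equality in (1).*

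The distance can therefore exceed $\zeta$ by an unbounded factor, even though, by (1), any three of the models are within $\zeta$ of being ordered. Nevertheless, triplets collectively contain enough information to find $D$. For three distinct models, consider the six correctness outcomes other than "all correct" and "all wrong". These are the $6\binom h3$ *triplet events* in Definition 1 of [11].

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For each $h\ge3$ there is a function $\Theta$ of the probabilities of the triplet events such that, for every distribution and every set of $h$ models,*
$$c\,D\le\Theta\le9D.$$

Theorem 2 does not use Assumption 1. The function $\Theta$ is given in (8), and Example 2 shows that pairs cannot replace triplets.

Theorem 1 also determines how well one score can account for all bounded shifts at once. Fix $0<\delta\le1$, and call a distribution $\mathbb Q$ a *$\delta$-shift* if $(1-\delta)\mathbb P\le\mathbb Q\le(1+\delta)\mathbb P$. This condition is stronger than $(\delta,\delta,0,0)$-closeness in the sense of [11]. Write $\tilde\mu_i=\mathbb Q(A_i)$. The next corollary is proved in Appendix A.

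**Corollary 1.** *Under Assumption 1, there is a score $s$ such that, for all $\delta$-shifts $\mathbb Q$ and all $i$,*
$$\Big|(\tilde\mu_i-\mu_i)-\big(\mathbb Q(s<i)-\mathbb P(s<i)\big)\Big|\le\frac{\delta\zeta}{2}\log_2h .$$
*If $h$ is a power of two and $\zeta\le1/(2h)$, there are models satisfying Assumption 1 for which no score achieves a smaller bound.*

### 2.2 Examples and notation

The *pattern* of $z$ is the vector $b\in\{0,1\}^h$ with $b_i=\mathbf 1\{z\in A_i\}$. Every law on patterns is realized by some distribution and models, so we specify examples by this law. The *step patterns* are $\sigma^0,\dots,\sigma^h$, where $\sigma^k_i=\mathbf 1\{i>k\}$. For a probability vector $w$ on the models, put
$$\operatorname{dist}_w(b)=\min_k\sum_iw_i|b_i-\sigma^k_i|.$$

**Lemma 1.** $D=\max_w\mathbb E\operatorname{dist}_w(b)$.

*Proof.* Since $\mathbb P$ has no atoms, the conditional law of $s$ given each pattern can be chosen freely. These choices form a product of simplices, on which each $e_i$ is linear. The minimax theorem gives $D=\max_w\min_s\sum_iw_ie_i(s)$. The inner minimum is attained by choosing a nearest step pattern for each $b$. ∎

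Let $U,V$ be adjacent intervals of indices, with $U$ on the left. Their *swap* is the pattern equal to $0$ before $U$, $1$ on $U$, $0$ on $V$, and $1$ after $V$. Its *companion* is the step pattern that changes from $0$ to $1$ between $U$ and $V$. We use two properties:

- For $i<j$, the swap has $(b_i,b_j)=(1,0)$ exactly when $(i,j)\in U\times V$.
- The sum of a swap and its companion is $0$ before $U$, $1$ on $U\cup V$, and $2$ after $V$. Giving them equal probabilities therefore keeps the accuracies nondecreasing.

**Example 1.** Take a binary tree whose leaves are $1,\dots,h$ from left to right and whose internal nodes each have two children. At each internal node $v$, the leaves under the two children define a swap. Give this swap and its companion probability $p_v$ each, and put the remaining probability on the all-ones pattern. For the balanced tree with $h=4$, the swaps are $1100$, $1011$ and $0010$.

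The accuracies are nondecreasing, and $\zeta_{ij}=p_v$, where $v$ is the lowest common ancestor of $i$ and $j$. Choose $w_i=2^{-\operatorname{depth}(i)}$. A step pattern is either $0$ on all leaves under the left child of $v$, or $1$ on all leaves under the right child. It therefore differs from the swap at $v$ on weight at least $2^{-\operatorname{depth}(v)-1}$. Lemma 1 gives
$$D\ge\frac12\sum_vp_v\,2^{-\operatorname{depth}(v)}. \tag{2}$$

Write $h=2^k+m$ with $0\le m<2^k$. Split $m$ leaves of the complete tree of depth $k$, and set every $p_v=\zeta$, which is possible when $\zeta\le1/(2h)$. Then $D\ge\frac\zeta2(k+m2^{-k})$. Since $\log_2(1+\theta)-\theta<0.087$ on $[0,1]$, this proves the lower bounds in Theorem 1.

**Example 2.** Consider Example 1 with $h=2^k\ge4$ and $p_v=\zeta$. Model $1$ is correct on the $k$ swaps at its ancestors, and model $h$ is wrong on the $k$ swaps at its ancestors. Hence $\mu_1\ge k\zeta$ and $1-\mu_h\ge k\zeta$.

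Define a second law as follows. With probability $4\zeta$, draw $b$ uniformly from $\{0,1\}^h$. Distribute the rest by giving $\mu_1-2\zeta$ to $\sigma^0$, giving $\mu_{i+1}-\mu_i$ to $\sigma^i$ for $0<i<h$, and giving $1-\mu_h-2\zeta$ to $\sigma^h$.

The accuracies are again $\mu_i$, and every dominance probability is again $\zeta$. So each pair $(b_i,b_j)$ has the same joint law in the two examples. For the second law $D\le2\zeta$, because a score can be exact on the step component and constant on the uniform component. For the first law $D\ge\frac\zeta2\log_2h$. Pairwise statistics thus leave a factor of $\frac14\log_2h$ undetermined.

## 3 Model dominance and the accuracy gap

Mania and Sra observe that dominance probabilities decrease as the accuracy gap grows [11, Figure 3a]. The area under such a curve, drawn with a logarithmic horizontal axis, determines the worst-case distance when the number of models is unrestricted.

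Let $\omega:[0,1]\to[0,1]$ be nonincreasing, let $\zeta=\omega(0)>0$, and let $\zeta\le L\le1$. Denote by $\Delta(\omega,L)$ the supremum of $D$ over all distributions and finite sets of models satisfying
$$\mu_h-\mu_1\le L,\qquad \zeta_{ij}\le\omega(\mu_j-\mu_i)\quad\text{for } i<j.$$

**Theorem 3.** *We have*
$$-\zeta\ \le\ \Delta(\omega,L)-\frac1{2\ln2}\int_\zeta^L\omega(u)\,\frac{du}{u}\ \le\ 5\zeta .$$

The proof is in Appendix B. For constant $\omega$ and $L=1$, the worst case under Assumption 1 is
$$\tfrac\zeta2\log_2(1/\zeta)+O(\zeta).$$
In particular, $D\to0$ as $\zeta\to0$, uniformly in $h$. If instead $\omega(u)\le\zeta(\zeta/u)^\alpha$ for some $\alpha>0$, the integral is at most $\zeta/\alpha$ and the logarithm disappears.

## 4 The cost of not knowing the distribution

The score in Theorem 1 depends on $\mathbb P$. It is often more convenient to use a *fixed rule*: a possibly randomized map from patterns to $\{0,\dots,h\}$ that uses only the ranking of the models. Such rules lose a factor of two in the leading term.

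**Proposition 1.** *Binary search is a fixed rule with $\max_ie_i\le\zeta\lfloor\log_2h\rfloor$ under Assumption 1. Conversely, let $h\ge2$ and $\zeta\le1/(4\log_2h)$. For every fixed rule, there is a law satisfying Assumption 1 under which $\max_ie_i\ge\zeta(\log_2h-2)$.*

The first statement is the argument of [5], and the second is analogous to the lower bounds for local reconstruction in [3]. Both are proved in Appendix C.

Another fixed rule takes $s$ to be the number of models that are wrong, as in the sorting step of [12]. If $b$ is at Hamming distance $m$ from $\sigma^k$, then $|s-k|\le m$, so $b$ is within $2m$ of $\sigma^s$. This standard observation, Lemma 1 and Theorem 1 give
$$\frac1h\sum_ie_i(s)\le2D\le\zeta\log_2h.$$
Equality holds in Example 1 when $h$ is a power of two, because the rule sends each swap to its companion.

## 5 Main arguments

Both main proofs take place on the real line. Call $g:\mathbb R\to\{0,1\}$ *admissible* if it has finitely many jumps, equals $0$ near $-\infty$, and equals $1$ near $+\infty$. We ignore values on null sets. Put
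$$\operatorname{dist}(g)=\min_\tau\int|g-\mathbf 1_{(\tau,\infty)}|.$$

Given $w$, divide $[0,1]$ into consecutive intervals $I_1,\dots,I_h$ of lengths $w_1,\dots,w_h$. Let $g_{b,w}$ equal $b_i$ on $I_i$, $0$ to the left of $0$, and $1$ to the right of $1$. For this function the integral above is linear in $\tau$ on each $I_i$ and grows as $\tau$ leaves $[0,1]$. Therefore
$$\operatorname{dist}(g_{b,w})=\operatorname{dist}_w(b).$$

### 5.1 Proof of Theorem 1

The key step is the following inequality. It is an equality for a block of ones followed by a block of zeros of the same length.

**Lemma 2.** *For every admissible $g$,*
$$F(g):=\iint_{x<y}\frac{g(x)(1-g(y))}{y-x}\,dx\,dy\ \ge\ 2\ln2\cdot\operatorname{dist}(g).$$

*Proof.* Let $z_0<\dots<z_{2n}$ be the jumps of $g$. We use induction on $n$. For $n=0$ both sides vanish, so let $n\ge1$.

Set $\phi(x)=x\ln x$, with $\phi(0)=0$. For $a\le a'\le d\le d'$,
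$$\int_a^{a'}\!\!\int_d^{d'}\frac{dy\,dx}{y-x}=\phi(d'-a)-\phi(d'-a')-\phi(d-a)+\phi(d-a'). \tag{3}$$
Summing over each run of ones and each later run of zeros gives
$$F(g)=\sum_{p<q}(-1)^{p+q}\phi(z_q-z_p). \tag{4}$$
This formula remains valid when some runs have length zero.

For $0\le t\le t_*:=\min(z_1-z_0,\,z_2-z_1)$, obtain $g_t$ by deleting the interval $(z_1-t,z_1+t)$ and closing the gap. Its jumps are $z_0+t$, $z_1$, and $z_q-t$ for $q\ge2$. Write $a=z_1-z_0-t$ and $y_q=z_q-z_1-t$. Differentiating (4) and using $\sum_{q=2}^{2n}(-1)^q=1$, we find for $t<t_*$ that
$$-\frac{d}{dt}F(g_t)=-\phi'(a)+\sum_{q=2}^{2n}(-1)^q\big[2\phi'(a+y_q)-\phi'(y_q)\big]=2\ln2+\sum_{q=2}^{2n}(-1)^q\kappa(y_q),$$
where
$$\kappa(y)=\ln\frac{(a+y)^2}{4ay}.$$

The function $\kappa$ is nonnegative, decreasing on $(0,a]$, and increasing on $[a,\infty)$. Match each odd $q$ with $q-1$ if $y_q\le a$, and with $q+1$ otherwise. No even index is used twice, and each negative term is no larger in absolute value than its partner. The alternating sum is therefore nonnegative, and
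$$F(g)\ge F(g_{t_*})+2t_*\ln2.$$

The function $g_{t_*}$ has fewer jumps than $g$. We recover $g$ by inserting, at one location, ones of length $t_*$ and zeros of length $t_*$. An optimal threshold for $g_{t_*}$ can be kept on one side of the inserted piece, where it misclassifies exactly half of that piece. Hence $\operatorname{dist}(g)\le\operatorname{dist}(g_{t_*})+t_*$, which completes the induction. ∎

For $i<j$, define $\pi_{ij}=\int_{I_i}\int_{I_j}(y-x)^{-1}\,dy\,dx$. Then $F(g_{b,w})=\sum_{i<j}\pi_{ij}b_i(1-b_j)$. Lemmas 1 and 2 yield
$$D\le\frac1{2\ln2}\max_w\sum_{i<j}\pi_{ij}\,\zeta_{ij}. \tag{5}$$

Let $W_i=\sum_{j\ge i}w_j$. By (3), $\sum_{j>i}\pi_{ij}=\phi(W_i)-\phi(W_{i+1})-\phi(w_i)$. Summing over $i$ leaves the entropy of $w$:
$$\sum_{i<j}\pi_{ij}=-\sum_iw_i\ln w_i\le\ln h.$$
Substituting into (5) proves (1). Together with Example 1, this proves Theorem 1. ∎

### 5.2 Proof of Theorem 2

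For a locally integrable $g$, a location $x\in\mathbb R$ and a scale $r>0$, let $m_1,m_2,m_3,m_4$ be the averages of $g$ over
$$[x-2r,x-r],\quad[x-r,x],\quad[x,x+r],\quad[x+r,x+2r].$$
Define
$$d_g(x,r)=m_2-m_3,\qquad u_g(x,r)=m_1+1-m_4,\qquad t_g=d_g^2\,u_g.$$
Let $\|\cdot\|_*$ be the norm of $L^2(dx\,dr/r)$. For $g\in L^2(\mathbb R)$, Plancherel's theorem gives the classical identity
$$\|d_g\|_*^2=\|g\|_2^2\int_0^\infty\frac{16\sin^4(\xi/2)}{\xi^3}\,d\xi=4\ln2\,\|g\|_2^2. \tag{6}$$

For admissible $g$ we have $|d_g|\le1$ and $0\le u_g\le2$. The factor $u_g$ removes the contribution of a single upward jump: if $g=\mathbf 1_{(\tau,\infty)}$, then $d_g=0$ when $|x-\tau|\ge r$, and $u_g=0$ otherwise. We will prove that every admissible $g$ satisfies
$$c\operatorname{dist}(g)\ \le\ T(g):=\iint t_g\,\frac{dx\,dr}{r}\ \le\ 9\operatorname{dist}(g). \tag{7}$$
By Lemma 1, the inequalities of Theorem 2 then hold with
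$$\Theta=\sup_w\iint\mathbb E\big[t_{g_{b,w}}(x,r)\big]\,\frac{dx\,dr}{r}. \tag{8}$$

**Only triplet events enter (8).** Fix $w,x,r$. Then $t_{g_{b,w}}(x,r)$ is a polynomial of degree at most three in $b$, and it vanishes at the all-zeros and all-ones patterns. In multilinear form, it thus has no constant term and its coefficients sum to zero. It is therefore a linear combination of expressions $b_S-b_1$, where $b_S=\prod_{i\in S}b_i$ and $1\le|S|\le3$.

For $i\in S$, write $b_S-b_1=(b_S-b_i)+(b_i-b_1)$. Each bracket depends on at most three coordinates and vanishes when they agree. Its expectation is a linear combination of probabilities of triplet events.

**The upper bound in (7).** Let $\tau$ be an optimal threshold and put $e=g-\mathbf 1_{(\tau,\infty)}$, so that $\|e\|_1=\|e\|_2^2=\operatorname{dist}(g)$.

On the region $|x-\tau|\ge r$ we have $d_g=d_e$. By (6), this region contributes at most $8\ln2\operatorname{dist}(g)$ to $T(g)$. On the remaining region,
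$$t_g\le u_g=\frac1r\int_{r<|y-x|<2r}|e(y)|\,dy.$$
Fix $y\neq\tau$ and put $\lambda=|y-\tau|$. The set of $x$ with $|x-\tau|<r<|x-y|<2r$ has length at most $\lambda$, and it is empty unless $r>\lambda/3$. Since $\int_{\lambda/3}^\infty\lambda r^{-2}dr=3$, this region contributes at most $3\|e\|_1$. Finally, $8\ln2+3<9$.

**The lower bound in (7).** This follows from Lemmas 3 and 5 below. We write $d^+$ and $d^-$ for positive and negative parts.

**Lemma 3.** *For admissible $g$, we have $\|d_g^+\|_*^2\le2T(g)$.*

*Proof.* Fix $(x,r)$ with $d=m_2-m_3>0$, and let $u=u_g(x,r)$. Then $u_g(x-r,r)\ge1-m_3\ge d$ and $u_g(x+r,r)\ge m_2\ge d$. Also, $(m_2-m_1)+(m_4-m_3)=d+1-u$. Hence
$$t_g(x-r,r)+t_g(x+r,r)\ge d\big[(m_2-m_1)^2+(m_4-m_3)^2\big]\ge\frac d2(d+1-u)^2\ge2d^2(1-u).$$
Since $t_g(x,r)=d^2u$, at every $(x,r)$ we obtain
$$d_g^+(x,r)^2\le t_g(x,r)+\tfrac12t_g(x-r,r)+\tfrac12t_g(x+r,r).$$
Integration proves the lemma. ∎

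**Lemma 4.** *For every real $g\in L^2(\mathbb R)$, we have $\|g\|_2^2\le30\,\|d_g^+\|_*^2$.*

*Proof.* Write $d=d_g$ and define $(Sv)(x,r)=v(x,r)+\frac12v(x-r,r)+\frac12v(x+r,r)$. Expanding the averages shows that $(Sd)(x,r)=d(x,2r)$. Consequently,
$$0\le(Sd^-)(x,r)\le(Sd^+)(x,r)+d^-(x,2r).$$
We have $\|Sv\|_*\le2\|v\|_*$ for all $v$. For $v\ge0$, dropping the cross terms gives $\|Sv\|_*^2\ge\frac32\|v\|_*^2$. The measure $dr/r$ is invariant under doubling, so
$$\sqrt{3/2}\,\|d^-\|_*\le2\|d^+\|_*+\|d^-\|_*.$$
These norms are finite by (6), and hence $\|d^-\|_*\le9\|d^+\|_*$. Now (6) gives $4\ln2\,\|g\|_2^2\le82\|d^+\|_*^2$. ∎

**Lemma 5.** *For admissible $g$, we have $\|d_g^+\|_*^2\ge2c\operatorname{dist}(g)$, where $c=960^{-4}/16$.*

*Proof.* We first treat a single excursion. Let $G$ be continuous and piecewise linear on $[0,1]$, with slopes $\pm\frac12$, $G\ge0$, and $G(0)=G(1)=0$. Extend $G$ by zero, and set
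$$M=\max G,\qquad\rho(x)=\min(x,1-x),\qquad N(x,r)=2G(x)-G(x-r)-G(x+r).$$
Then $d_{G'}=N/r$. We claim that
$$E:=\int_0^1\!\int_0^{\rho(x)}\frac{(N^+)^2}{r^3}\,dr\,dx\ge c. \tag{9}$$

We have $N^+\le2G(x)$ everywhere, and $G\le\min(\rho/2,M)$ on $[0,1]$. Therefore
$$\|d_{G'}^+\|_*^2\le E+2\int_0^1\frac{G^2}{\rho^2}\le E+4\int_0^\infty\min\Big(\frac14,\frac{M^2}{x^2}\Big)dx=E+4M.$$
Since $\|G'\|_2^2=1/4$, Lemma 4 gives $E+4M\ge1/120$. If $M<1/960$, then $E\ge1/240$ and (9) holds.

Otherwise, let $G(x_0)=M$ and $r_0=\rho(x_0)\ge2M$. One of the points $x_0\pm r_0$ is an endpoint of $[0,1]$, so $N(x_0,r_0)\ge M$. The function $N$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $r$. Thus $N\ge M/2$ on the rectangle
$$|x-x_0|\le M/8,\qquad r_0-M/4\le r\le r_0-M/8.$$
This rectangle has area $M^2/32$, and on it $0<r\le\rho(x)\le1/2$. Hence $E\ge M^4/16\ge c$, proving (9).

Now let $g$ be admissible and put $H(x)=\int_0^x(g-\frac12)$. This function tends to $+\infty$ in both directions. Let $\tau$ be a minimizer, and define
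$$\underline H(x)=\min_{y\le x}H(y)\quad(x\le\tau),\qquad\underline H(x)=\min_{y\ge x}H(y)\quad(x\ge\tau).$$
The set $\{H>\underline H\}$ is a finite union of disjoint bounded open intervals $J$, none containing $\tau$. On each $J$, the function $H$ has equal values at the endpoints and larger values inside. In particular, $g=1$ on exactly half of $J$. Outside these intervals, $g=\mathbf 1_{(\tau,\infty)}$ almost everywhere, because $\underline H$ is nonincreasing before $\tau$ and nondecreasing after it. Thus $\operatorname{dist}(g)\le\frac12\sum_J|J|$.

Rescaling (9) shows that the region $\{(x,r):[x-r,x+r]\subset J\}$ contributes at least $c|J|$ to $\|d_g^+\|_*^2$. These regions are disjoint, so summing over $J$ proves the lemma. ∎

This establishes (7) and completes the proof of Theorem 2.

### 5.3 Discussion of real-valued performance

The bound (1) extends to partial credit, bounded losses, and the pointwise accuracy profiles of [9]. Suppose that $a_1,\dots,a_h$ are $[0,1]$-valued functions of $z$ with $\mathbb E(a_i-a_j)^+\le\zeta$ for $i<j$. The proof of (1) did not use the ordering of the accuracies. We may therefore apply it to the sets $\{(z,v):v<a_i(z)\}$, with $v$ independent and uniform on $[0,1]$. If $s$ is the resulting score, the functions $\hat a_i(z)=\int_0^1\mathbf 1\{s(z,v)<i\}\,dv$ satisfy
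$$\hat a_1\le\dots\le\hat a_h,\qquad\mathbb E|a_i-\hat a_i|\le\frac\zeta2\log_2h.$$

## 6 Conclusion

Small dominance probabilities do imply a common difficulty scale, but in the worst case each doubling of the number of models adds $\zeta/2$ to its error, until that number is of order $1/\zeta$. The loss arises when the ordering is violated at many scales of accuracy. Sufficiently fast decay of dominance probabilities with the accuracy gap prevents it, and triplet probabilities always determine the resulting distance up to a constant factor.

Several questions remain. Theorem 1 leaves a gap of $0.044\zeta$ when $h$ is not a power of two. Its extremal examples also need small $\zeta$: for the ImageNet values $h=66$ and $\zeta=0.09$, it gives $D\le0.28$ against $0.54$ from binary search, but we do not claim sharpness there. Our constant $c$ in Theorem 2 is far too small for numerical use, and we have not optimized it. Finally, we have not measured $D$ for trained models. By the proof of Lemma 1, doing so on a test set is a linear program.

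## A Proof of Corollary 1

The $\delta$-shifts are the distributions $d\mathbb Q=(1+\delta\psi)\,d\mathbb P$ with $|\psi|\le1$ and $\mathbb E\psi=0$. Put $R_i=\mathbf 1_{A_i}-\mathbf 1\{s<i\}$. The quantity to be bounded is $\delta|\mathbb E\psi R_i|\le\delta e_i(s)$, so the upper bound follows from Theorem 1.

For the lower bound, use Example 1 with $h=2^k$ and $p_v=\zeta$. Any score has $e_i(s)\ge k\zeta/2$ for some $i$. Let $m\in\{-1,0,1\}$ be a median of $R_i$. Set $\psi=\operatorname{sign}(R_i-m)$ where $R_i\ne m$. On $\{R_i=m\}$, give $\psi$ a constant value in $[-1,1]$ that makes $\mathbb E\psi=0$, which is possible because $m$ is a median.

Then $\mathbb E\psi R_i=\mathbb E|R_i-m|$. This equals $e_i(s)$ if $m=0$, is at least $1-\mu_i$ if $m=1$, and is at least $\mu_i$ if $m=-1$. As noted in Example 2, both $\mu_i$ and $1-\mu_i$ are at least $k\zeta$. In all cases $\delta\,\mathbb E\psi R_i\ge\delta k\zeta/2$. ∎

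## B Proof of Theorem 3

Write $K=\int_\zeta^L\omega(u)\,du/u$.

**Upper bound.** Divide the models into consecutive groups, each represented by its first member. Start a new group at the first model whose accuracy is at least $\zeta$ above that of the current representative. If $i'$ represents $i\ne i'$, then
$$\mathbb P(A_i\triangle A_{i'})=\mu_i-\mu_{i'}+2\zeta_{i'i}\le3\zeta.$$
A chain approximating the representatives therefore extends to all models at an additional cost of $3\zeta$. It remains to apply (5) to the representatives, whose accuracies are $\zeta$-separated.

Fix weights $w$ on the representatives and $r\ge0$. Let $V_i$ be the total weight of those $j\ge i$ with $\mu_j-\mu_i\le r$. For $w_i>0$, formula (3) and the convexity of $\phi$ give
$$\sum_{j>i:\ \mu_j-\mu_i\le r}\pi_{ij}=\phi(V_i)-\phi(V_i-w_i)-\phi(w_i)\le w_i\Big(1+\ln\frac{V_i}{w_i}\Big).$$
Each weight appears in at most $1+r/\zeta$ of the sums $V_i$. By Jensen's inequality,
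$$\sum_{i<j:\ \mu_j-\mu_i\le r}\pi_{ij}\le1+\ln\sum_iV_i\le1+\ln2+\ln^+(r/\zeta).$$

For $0<t<\zeta$, let $r_t=\sup\{u\le L:\omega(u)>t\}$. Writing $\omega(u)=\int_0^\zeta\mathbf 1\{\omega(u)>t\}\,dt$, we get
$$\sum_{i<j}\pi_{ij}\,\omega(\mu_j-\mu_i)\le\int_0^\zeta\big(1+\ln2+\ln^+(r_t/\zeta)\big)dt=(1+\ln2)\zeta+K.$$
Since $3+(1+\ln2)/(2\ln2)<5$, we conclude that $D\le K/(2\ln2)+5\zeta$.

**Lower bound.** If $L<4\zeta$, then $K/(2\ln2)\le\zeta$ and there is nothing to prove. Otherwise, let $k\ge1$ be the largest integer with $2^{k+1}\zeta\le L$. Use Example 1 on the complete tree of depth $k$, with $p_v=\omega(2^{\ell+1}\zeta)$ when $v$ has $2^\ell$ leaves. The swaps and companions have total probability at most $2^{k+1}\zeta\le1$.

Suppose that the lowest common ancestor $v$ of $i<j$ has $2^\ell$ leaves. Only internal nodes strictly below $v$ contribute to $\mu_j-\mu_i$, and each contributes at most $2\zeta$. Thus $\mu_j-\mu_i\le2^{\ell+1}\zeta\le L$, and $\zeta_{ij}=p_v\le\omega(\mu_j-\mu_i)$. The models therefore meet the constraints. By (2), the monotonicity of $\omega$, and $2^{k+2}\zeta>L$,
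$$D\ge\frac12\sum_{\ell=1}^k\omega(2^{\ell+1}\zeta)\ge\frac1{2\ln2}\int_{4\zeta}^L\omega(u)\frac{du}u\ge\frac K{2\ln2}-\zeta.\qquad∎$$

## C Proof of Proposition 1

Let $k=\lfloor\log_2h\rfloor$.

**Upper bound.** Arrange $1,\dots,h$ as the nodes of a binary search tree of depth $k$. At node $j$, go left and require $s<j$ if $b_j=1$; otherwise go right and require $s\ge j$. The search ends with a unique value of $s$, which predicts every visited coordinate correctly.

If the prediction for $i$ is wrong, the search left the path to $i$ at an ancestor $j$. Then either $j<i$ and $(b_j,b_i)=(1,0)$, or $i<j$ and $(b_i,b_j)=(1,0)$. A union bound over at most $k$ ancestors gives $e_i\le k\zeta$.

**Lower bound.** Consider all swaps of the two halves of an interval of $2^\ell$ indices, for $1\le\ell\le k$. Their number is
$$\sum_{\ell=1}^k(h-2^\ell+1)\ge kh-2^{k+1}.$$
Every step pattern disagrees with such a swap at one or both endpoints of its interval.

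Let $\mathbb P_i$ give probability $\zeta$ to each of these swaps that has $i$ as an endpoint, and add probability $\zeta$ to its companion. Put the rest on the all-ones pattern. The swaps and companions use probability at most $4k\zeta\le1$, and the accuracies are nondecreasing.

A swap starting at $i$ violates only pairs $p<q$ with $p\ge i$ and $2^{\ell-1}\le q-i<2^\ell$. A swap ending at $i$ violates only pairs with $q\le i$ and $2^{\ell-1}\le i-p<2^\ell$. These sets of pairs are all disjoint, so $\mathbb P_i$ satisfies Assumption 1.

A fixed rule treats a given swap in the same way under every $\mathbb P_i$. Summing over $i$ its error on model $i$ under $\mathbb P_i$ therefore gives at least $\zeta(kh-2^{k+1})$. For some $i$, this error is at least
$$\zeta\,(k-2^{k+1}/h)\ge\zeta(\log_2h-2).$$
The last step uses $\theta+2^{1-\theta}\le2$ for $\theta=\log_2h-k\in[0,1]$. ∎
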